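# LEAVING OF A DOMAIN BY SEARCH METHODS BASED ON POTENTIAL THEORY. NONSMOOTH FIELDS AND THE CRITICAL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

A random search in $R^n$, $n\ge2$, is studied whose mean direction has divergence bounded below by a positive constant near a set of finite volume. The steps are small, slowly varying, and nonsummable, and the directions have nondegenerate covariance and a bounded moment of order $n+4$. It is shown that the search almost surely leaves the set if the mean and the covariance satisfy a Hölder condition with exponent greater than $1/2$, and that this fails for every exponent less than $1/2$. For a constant step, the worst-case mean exit time, measured by the sum of the steps, is found up to a bounded term. For unit directions with a uniformly positive affine density, neither continuity of the mean nor slow variation of the steps is needed.

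## 1. INTRODUCTION

In the nonlocal optimization methods of Kaplinskii, Pesin, and Propoi [1], the search point is pushed out of a nonperspective domain by a field of positive divergence, such as the Newtonian field generated by the objective function. The main theorem of [1] gives conditions on the steps for leaving this domain and rests on the Liapunov criterion of [2]. For a nonsmooth objective the Newtonian field need not be Lipschitz, and its equilibria need not be isolated or hyperbolic.

The closest results in stochastic approximation concern the avoidance of traps. They were obtained by Pemantle [3], Brandière and Duflo [4], and Benaïm [5], corrected and extended by Raimond and Tarrès [6], and carried over to degenerate noise by Qiu et al. [7]. They exclude convergence to unstable equilibria or normally hyperbolic sets, and they need either a differentiable mean field or a pointwise repulsion inequality. Criteria in terms of divergence are due to Rantzer [8] and van Handel [9]. They concern differential equations with smooth coefficients and almost every initial point.

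Here we prove exit from a divergence inequality, for every initial distribution and for nondifferentiable fields that may change arbitrarily from step to step. Theorem 1 treats slowly varying steps and assumes only moment conditions on the directions. It gives exit when the mean and the nondegenerate covariance are Hölder with exponent above $1/2$. Theorem 2 treats arbitrary small steps when the direction has a density on the sphere, as in [1]. Theorem 3 shows that the exponent $1/2$ cannot be lowered. To our knowledge, these results are new.

Our Liapunov functional is the squared $L^2$ norm of a screened Newtonian potential of the *distribution* of the search point. The tools are classical: Nash's energy method [10] (see [11] for divergence-free walks), commutator estimates of the type used in [12], and resolvent energies as in [13]. The exponent $1/2$ is reached by matching the screening length to the step and to the regularity of the field.

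## 2. STATEMENT OF THE PROBLEM

Let $n\ge2$. We consider a process

$$X^{N+1}=X^N+\alpha_NY^{N+1},\qquad N=0,1,\dots,\tag{1}$$

adapted to a filtration $(\mathcal F_N)$, with nonrandom steps $\alpha_N>0$. For a Borel set $D\subset R^n$ put

$$\tau=\inf\{N\ge0:\ X^N\notin D\}.$$

We write $|\cdot|$ for the Euclidean norm and for volume, and $\|\cdot\|$ for the norm in $L^2(R^n)$. Divergences are understood in the sense of distributions.

In [1], $D$ is the nonperspective domain $D(\varepsilon)=\{x:\varepsilon<f(x)-c<K\}$ of an objective $f$, where $0<\varepsilon<K$. The potential is, up to sign,

$$\varphi_N(x)=-\int_D[f(z)-c]\,p_{U^N}(z)\,G(x,z)\,dz,\qquad \Delta\varphi_N=(f-c)\,p_{U^N}1_D,\tag{2}$$

where $G$ is the fundamental solution of $-\Delta$. The probability density $p_{U^N}$ is concentrated in a ball of radius $r_N$, where it lies between $p_N$ and $P_N$. Theorem 1 of [1] asserts that $\tau<\infty$ almost surely for a Markov process with unit directions if

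$$\sum\alpha_N=\sum\alpha_Nr_N^2p_N=\infty,\qquad\sum\alpha_N^2r_NP_N<\infty,\qquad\alpha_N<\frac{\varepsilon r_Np_N}{4KP_N}.\tag{3}$$

That statement needs repair before it can be strengthened. None of its hypotheses relates the direction to the potential, and its condition 5 confines the next point to $D$. Moreover, its ball is centered at the current point. For a radial density that moves in this way and $f(x)-c=1+|x|^2$, the resulting field is a negative multiple of $x$ and attracts the search to the minimum.

We therefore take the relation between direction and potential from Section 2 of [1]. The densities $p_{U^N}$ are nonrandom, and the mean direction satisfies a divergence inequality, of which the Newtonian field is one solution. The problem is to determine when this inequality forces $\tau<\infty$.

## 3. CONDITIONS FOR LEAVING A DOMAIN

Fix $0<\theta\le1$ and $L\ge1$. Let $p$ be a smooth positive weight on $R^n$, constant outside a compact set; the basic case is $p=1$.

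**THEOREM 1.** Let:

1) $b_N(x)$ be nonrandom vector fields and $a_N(x)\ge L^{-1}I$ be nonrandom symmetric matrix fields on $R^n$, whose sup norms and Hölder constants of exponent $\theta$ do not exceed $L$;

2) on the event $\{X^N\in D\}$,

$$|E[Y^{N+1}\mid\mathcal F_N]-b_N(X^N)|\le L\alpha_N^\theta,\qquad|\operatorname{Cov}[Y^{N+1}\mid\mathcal F_N]-a_N(X^N)|\le L\alpha_N^\theta,$$

$$E[\,|Y^{N+1}|^{n+4}\mid\mathcal F_N]\le L;$$

3) in an open set $\Omega$ of finite volume containing the $1/L$-neighborhood of $D$,

$$\operatorname{div}(p\,b_N)\ge\lambda_Np,\qquad0\le\lambda_N\le L;$$

4) there exist numbers $h_N$ such that

$$\alpha_N\le h_N\le L\alpha_N,\qquad h_{N+1}\ge h_N-Lh_N^{1+\theta}.$$

Then there are positive constants $\alpha_*,C_0,C_1$, depending only on $n,\theta,L,p$, such that if $\sup\alpha_N\le\alpha_*$, then for every initial distribution and every $N\ge1$

$$P(\tau>N)\le C_1|\Omega|^{1/2}\Big[\sum_{j<N}\alpha_j^2\,e^{2(\Gamma_N-\Gamma_j)/n}\Big]^{-n/4},\qquad\Gamma_N=\sum_{j<N}\big(\lambda_j\alpha_j-C_0\alpha_j^{2\theta}\big).\tag{4}$$

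**COROLLARY 1.** Let conditions 1–4 hold with $\theta>1/2$ and $\lambda_N=\lambda>0$.

(a) If $\sum\alpha_N=\infty$, and either $\alpha_N\to0$ or $\sup\alpha_N$ is sufficiently small, then $\tau<\infty$ almost surely.

(b) For a sufficiently small constant step $\alpha$,

$$\alpha E\tau\le\frac n{2\lambda}\ln\frac1\alpha+C,\tag{5}$$

where $C$ does not depend on $\alpha$ or on the initial distribution.

For directions with a density we can dispense with condition 4, with the neighborhood of $D$, and with the continuity of the mean. Let $\nu$ be the uniform probability measure on the unit sphere.

**THEOREM 2.** Let $|D|<\infty$, and let:

1) the conditional law of $Y^{N+1}$ given $\mathcal F_N$ be $q_N(X^N,y)\,\nu(dy)$, where $q_N$ is a nonrandom Borel function, $q_N(x,\cdot)$ is a probability density for each $x\in R^n$, and $L^{-1}\le q_N\le L$;

2) the mean direction $b_N(x)=\int y\,q_N(x,y)\,\nu(dy)$ satisfy

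$$\operatorname{div}b_N\ge\lambda_N1_D-L\,1_{R^n\setminus D}\quad\text{in }R^n,\qquad0\le\lambda_N\le L;$$

3) the nonaffine part $\zeta_N(x,y)=q_N(x,y)-1-n\,b_N(x)\cdot y$ satisfy

$$|\zeta_N(x,y)-\zeta_N(x',y)|\le H_N|x-x'|^\theta.$$

Then there are positive constants $\alpha_*,C_0$, depending only on $n,L$, with the following property. If $\sup\alpha_N\le\alpha_*$ and the sums

$$\Gamma'_N=\sum_{j<N}\big(\lambda_j\alpha_j-C_0H_j^2\alpha_j^{2\theta}\big)$$

are unbounded above, then $\tau<\infty$ almost surely for every initial distribution. If $\sup\alpha_N\le\alpha_*$ and $X^0$ has a density $p_{X^0}\in L^2$, then

$$P(\tau>N)\le|D|^{1/2}\,\|p_{X^0}\|\,e^{-\Gamma'_N/2}.\tag{6}$$

**COROLLARY 2.** Let $f$ be a Borel function, let $D=D(\varepsilon)$ be bounded, and let $0\le p_N\le p_{U^N}\le\bar P<\infty$ on $D$. Choose $\kappa>0$ so that $n\kappa|\nabla\varphi_N|\le1/2$ for all $x$ and $N$, and draw the direction from the density

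$$q_N(x,y)=1+n\kappa\,\nabla\varphi_N(x)\cdot y.\tag{7}$$

If $\alpha_N\to0$ and $\sum\alpha_Np_N=\infty$, then $\tau<\infty$ almost surely for every initial distribution.

The last theorem shows that the exponent in Corollary 1 is critical, even for an autonomous field and unit directions without bias.

**THEOREM 3.** Let $0<\theta<1/2$, and let $D$ be the open unit ball. There is a compactly supported $\theta$-Hölder field $b$ with $|b|\le1/(2n)$, whose divergence is bounded in $R^n$ and equals a positive constant for $|x|<2$, and which has the following property.

Let $0<\gamma<1$ and $h_N=(N+N_0)^{-\gamma}$, and let $\alpha_N$ be the power of $2$ in $(h_N/2,h_N]$. Let $X^0=0$ and

$$P(Y^{N+1}=\pm e_i\mid\mathcal F_N)=\frac1{2n}\pm\frac{b_i(X^N)}2,\qquad i=1,\dots,n,\tag{8}$$

where $e_i$ are the coordinate vectors. Then $\sum\alpha_N=\infty$, and conditions 1–4 of Theorem 1 hold with $p=1$ and with $L$ and $\lambda_N=\lambda>0$ independent of $N_0$. Nevertheless,

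$$P(\tau=\infty,\ X^N\to0)\to1\qquad\text{as }N_0\to\infty.$$

All proofs are collected in the Appendix.

## 4. DISCUSSION

**The steps.** For bounded radii $r_N$, conditions (3) imply both step conditions of Corollary 2. Indeed, normalization of the density bounds $r_NP_N$ below, so that $\sum\alpha_N^2<\infty$. Square summability and the last inequality in (3) are thus no longer needed. When $\inf p_N>0$, all that is required of steps tending to zero is $\sum\alpha_N=\infty$. This cannot be omitted, since a search with unit directions travels at most the distance $\sum\alpha_N$.

Condition 4 of Theorem 1 allows constant steps and any steps comparable to $(N+1)^{-\gamma}$, $0<\gamma\le1$. For $\theta<1$ it also allows steps comparable to $1/(N\ln N)$.

**The directions.** Theorem 1 requires neither the Markov property nor a density. The directions may be discrete, and their higher moments may depend on the whole past. The field $\nabla\varphi_N$ of a bounded, compactly supported charge is Hölder with every exponent less than $1$, so it has the regularity required in Corollary 1 for any Borel objective.

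For the field of Theorem 3, compare rule (8) with the density $1+n\,b(x)\cdot y$. Both have mean $b(x)$ and second-moment matrix $I/n$. With the same steps and large $N_0$, the first search is trapped with high probability, while the second leaves almost surely by Theorem 2. Below the exponent $1/2$, therefore, the first two moments do not decide the question. A related dependence on the noise was found by Li and Hu [14] for subgradient descent at sharply repulsive points.

**The exit time.** Logarithmic exit times are familiar for diffusions near a hyperbolic point [15]. Estimate (5) assumes no hyperbolicity, and it is exact up to the constant $C$. To see this, let $D$ be the unit ball and $X^0=0$. Let the mean direction in $D$ be $\lambda x/n$, the Newtonian field of a uniform charge, and let the conditional second moments be bounded. The process $(1+\lambda\alpha/n)^{-N}X^N$, stopped at $\tau$, is a martingale with second moment at most $C\alpha$. Hence $P(\tau\le N)\le C\alpha e^{2\lambda\alpha N/n}$. Summing $P(\tau>N)$ over $N\le\frac n{2\lambda\alpha}\ln\frac1\alpha$ gives

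$$\alpha E\tau\ge\frac n{2\lambda}\ln\frac1\alpha-C.$$

**Limitations.** We do not decide the endpoint $\theta=1/2$. We do not claim that condition 4, the moment order $n+4$, or the decay rates in (4) and (6) are optimal. Our theorems do not contain those of [3–7], which also apply to saddles with negative divergence.

## 5. CONCLUSION

Under the moment and step conditions of Theorem 1, a positive lower bound on the divergence forces exit for Hölder exponents above $1/2$ and does not force it for exponents below $1/2$. For the Newtonian search (7) with uniformly bounded charges, exit follows from $\alpha_N\to0$ and $\sum\alpha_Np_N=\infty$, whatever the regularity of the objective.

## APPENDIX

**Proof of Theorem 1.** The letter $C$ denotes constants that depend only on $n,\theta,L,p$. In particular, they do not depend on the parameter $\eta$ introduced below. Repeated indices are summed.

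*Step 0. Removal of the weight.* The map

$$\Phi(x)=\Big(\int_0^{x_1}p(t,x_2,\dots,x_n)\,dt,\ x_2,\dots,x_n\Big)$$

is a bi-Lipschitz diffeomorphism of $R^n$ with bounded second derivatives and Jacobian $p$. The process $\Phi(X^N)$ has the form (1), with directions $Y'$ satisfying $|Y'|\le C|Y|$ and $|Y'-\Phi'(X)Y|\le C\alpha|Y|^2$. It therefore satisfies conditions 1, 2, and 4, with a larger $L$, for the set $\Phi(D)$ and the fields

$$b'=(\Phi'b)\circ\Phi^{-1},\qquad a'=(\Phi'a\,\Phi'^T)\circ\Phi^{-1}.$$

For a test function $g\ge0$ in $\Phi(\Omega)$,

$$-\int b'\cdot\nabla g=-\int p\,b\cdot\nabla(g\circ\Phi)\ge\lambda\int p\,(g\circ\Phi)=\lambda\int g.$$

Since $|\Phi(\Omega)|\le C|\Omega|$, we may assume that $p=1$.

*Step 1. The Liapunov functional.* Let $0<\eta<1$ be a constant, to be fixed in Step 5. For $h>0$ put

$$r=h/\eta,\qquad s^2=\eta h^{2-\theta},\qquad\mathcal G=(1-s^2\Delta)^{-1},$$

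and let $k_r$ be the centered Gaussian density with covariance $r^2I$. The kernel of $\mathcal G$ is $\int_0^\infty e^{-t}k_{s\sqrt{2t}}\,dt$, a probability density with second moment $2ns^2$. For a finite measure $\mu\ge0$ define

$$\mathcal E_h(\mu)=\|\mathcal G(k_r*\mu)\|^2=(2\pi)^{-n}\int\frac{e^{-r^2|\xi|^2}}{(1+s^2|\xi|^2)^2}\,|\hat\mu(\xi)|^2\,d\xi.\tag{A.1}$$

This quantity increases with $\mu$ and decreases with $h$. Put

$$\mu_N=P(X^N\in\cdot\,,\ \tau>N),\qquad W_N=\mathcal E_{h_{N-1}}(\mu_N),\qquad h_{-1}=h_0.$$

We shall choose $\alpha_*$ after $\eta$, so small that every $h=h_N$ satisfies

$$h^\theta\le\eta^3,\qquad Lh^\theta\le1/2,\qquad6nL^2h\le1.$$

Then $\alpha_N\le h\le r\le s\le1$. The kernel of $\mathcal G(k_r*\cdot)$ has second moment at most $3nh$, so at least half of its mass lies in the open ball of radius $1/L$. The Cauchy–Schwarz inequality on $\Omega$ gives

$$P(\tau>N)\le2|\Omega|^{1/2}W_N^{1/2}.\tag{A.2}$$

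Now fix $N$ and write $h,\alpha,\lambda,X,Y$ for $h_N,\alpha_N,\lambda_N,X^N,Y^{N+1}$. Put

$$u=k_r*\mu_N,\qquad\rho=\mathcal Gu,\qquad\psi=\mathcal G\rho,\qquad A=\|\rho\|,\qquad B=\|\nabla\rho\|,$$

$$R=\eta^{-1}h^\theta A+\eta hB,\qquad Q=\eta^{-3}h^{2\theta}A^2+\eta h^2B^2.$$

All derivatives of $u,\rho,\psi$ belong to $L^2$, and $hBR+R^2\le CQ$. By Plancherel's theorem,

$$\|\nabla^j\mathcal Gg\|\le s^{-j}\|g\|,\qquad\|\nabla^{j+1}\psi\|\le s^{-j}B,\qquad j=0,1,2.\tag{A.3}$$

*Step 2. Expansion of one step.* Let $\tilde b,\tilde a$ be the convolutions of $b_N,a_N$ with a smooth probability density obtained by scaling a fixed one to the ball of radius $h$. Put $\tilde m=\tilde a+\tilde b\tilde b^T$. These fields are bounded by $C$, their gradients are bounded by $Ch^{\theta-1}$, and $\tilde a\ge L^{-1}I$. On $\{\tau>N\}$, conditions 1 and 2 give, for every $z$,

$$|E[Y\mid\mathcal F_N]-\tilde b(z)|+|E[YY^T\mid\mathcal F_N]-\tilde m(z)|\le Cr^\theta\,(1+|z-X|/r).\tag{A.4}$$

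Let $w_r(z)=r^{-n}(1+|z|/r)^{-n-1}$. Directly from the definitions,

$$(1+|z|/r)\,k_r(z)+r|\nabla k_r(z)|\le Cw_r(z),\qquad w_r(z-ry)\le(1+|y|)^{n+1}w_r(z).$$

The second inequality implies $w_r\le C\,w_r*k_r$. Since $\mu_N\ge0$, Young's inequality yields

$$\|w_r*\mu_N\|\le C\|u\|.\tag{A.5}$$

In particular, $\|\nabla u\|\le Cr^{-1}\|u\|$. The identity $\|u\|^2=\langle u,\rho\rangle+s^2\langle\nabla u,\nabla\rho\rangle$ then gives

$$\|u\|\le A+Cs^2r^{-1}B,\qquad\text{and hence}\qquad(r^\theta+h^2s^{-2})\|u\|\le2\eta^{-1}h^\theta\|u\|\le CR.\tag{A.6}$$

Write $E'$ for the expectation restricted to $\{\tau>N\}$, and put $u^+(z)=E'k_r(z-X-\alpha Y)$. Taylor's formula gives

$$u^+-u=-\alpha\,\partial_iF_i+\tfrac12\alpha^2\partial_{ij}S_{ij}+\alpha^3\partial_{ijl}T_{ijl},\tag{A.7}$$

where

$$F_i=E'[Y_i\,k_r(z-X)],\qquad S_{ij}=E'[Y_iY_j\,k_r(z-X)],$$

$$T_{ijl}=-\tfrac12\int_0^1(1-t)^2E'[Y_iY_jY_l\,k_r(z-X-t\alpha Y)]\,dt.$$

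Condition on $\mathcal F_N$ and use (A.4), the two inequalities for $w_r$, the moment of order $n+4$, and (A.5). This gives

$$\|F-\tilde bu\|+\|S-\tilde mu\|\le Cr^\theta\|u\|,\qquad\|S\|+\|T\|+r\|\nabla T\|\le C\|u\|.\tag{A.8}$$

*Step 3. The contribution of the noise.* Let $g$ be any component of $\tilde b$ or $\tilde m$. Applying $1-s^2\Delta$ to $g\rho$, we find

$$\mathcal G(gu)=g\rho+s^2\mathcal G[\nabla g\cdot\nabla\rho+\operatorname{div}(\rho\nabla g)].$$

By (A.3) and the inequality $h^\theta s\le\eta h$,

$$h\,\|\nabla\mathcal G(gu)-g\nabla\rho\|\le Ch^\theta(A+sB)\le CR.\tag{A.9}$$

Put $d=\mathcal G(u^+-u)$. By (A.7),

$$d=-\alpha\,\partial_i\mathcal G(\tilde b_iu)-\alpha\,\partial_i\mathcal G(F_i-\tilde b_iu)+\alpha^2\partial_{ij}\mathcal G\big(\tfrac12S_{ij}+\alpha\,\partial_lT_{ijl}\big).$$

The last two terms have norm at most $C(hs^{-1}r^\theta+h^2s^{-2})\|u\|\le CR$. By (A.9), $\|d+\alpha\tilde b\cdot\nabla\rho\|\le CR$, and so

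$$\|d\|^2\le\alpha^2\|\tilde b\cdot\nabla\rho\|^2+CQ.\tag{A.10}$$

Next,

$$2\langle\rho,d\rangle=2\langle\psi,u^+-u\rangle=2\alpha\langle F_i,\partial_i\psi\rangle+\alpha^2\langle S_{ij},\partial_{ij}\psi\rangle-2\alpha^3\langle T_{ijl},\partial_{ijl}\psi\rangle.$$

Replace $F$ by $\tilde bu$ and $S$ by $\tilde mu$, and drop the last term. By (A.3), (A.6), and (A.8), the error is at most

$$C\,(hr^\theta+h^2r^\theta s^{-1}+h^3s^{-2})\,\|u\|\,B\le ChBR.$$

Also, by (A.9),

$$\alpha^2\langle\tilde m_{ij}u,\partial_{ij}\psi\rangle=-\alpha^2\langle\partial_j\mathcal G(\tilde m_{ij}u),\partial_i\rho\rangle\le-\alpha^2\int\tilde m\nabla\rho\cdot\nabla\rho+ChBR.$$

The term $\tilde b\tilde b^T$ in $\tilde m$ cancels the first term on the right of (A.10). The monotonicity of (A.1) in $\mu$ gives $W_{N+1}\le\|\rho+d\|^2$. Therefore

$$W_{N+1}\le A^2+2\alpha\langle u,\tilde b\cdot\nabla\psi\rangle-L^{-1}\alpha^2B^2+CQ.\tag{A.11}$$

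*Step 4. The contribution of the mean field.* For a function $g$ with square integrable derivatives, integration by parts gives

$$\langle\Delta g,\tilde b\cdot\nabla g\rangle=-\int\partial_ig\,\partial_i\tilde b_j\,\partial_jg+\tfrac12\int|\nabla g|^2\operatorname{div}\tilde b.$$

This is at most $Ch^{\theta-1}\|\nabla g\|^2$ in absolute value. Apply the estimate to $g=\psi$, and to $g=\partial_i\psi$ in the identity

$$\langle\Delta^2\psi,\tilde b\cdot\nabla\psi\rangle=-\langle\partial_i\Delta\psi,\partial_i\tilde b\cdot\nabla\psi\rangle-\langle\Delta\partial_i\psi,\tilde b\cdot\nabla\partial_i\psi\rangle.$$

Since $u=\psi-2s^2\Delta\psi+s^4\Delta^2\psi$ and $s^2h^{\theta-1}=\eta h$, we obtain from (A.3)

$$2\langle u,\tilde b\cdot\nabla\psi\rangle\le-\int\psi^2\operatorname{div}\tilde b+C\eta hB^2.\tag{A.12}$$

Let $\chi(z)=\min\{1,2L\operatorname{dist}(z,D)\}$. Where $\chi<1$, condition 3 gives $\operatorname{div}\tilde b\ge\lambda$. Hence, everywhere,

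$$-\operatorname{div}\tilde b\le-\lambda+Ch^{\theta-1}\chi^2.$$

Multiplying the equation $\rho-s^2\Delta\rho=u$ by $\chi^2\rho$ and integrating, we find

$$\|\chi\rho\|^2+s^2\|\nabla(\chi\rho)\|^2=s^2\|\rho\nabla\chi\|^2+\langle\chi u,\chi\rho\rangle,$$

so that $\|\chi\rho\|\le2LsA+\|\chi u\|$. For $X\in D$ we have $\chi(z)\le2L|z-X|$. By (A.5) and (A.6), therefore, $\|\chi u\|\le Cr\|u\|\le Cs(A+B)$. Finally, $\|\rho-\psi\|=s^2\|\Delta\psi\|\le sB$. Thus $\|\chi\psi\|\le Cs(A+B)$, and

$$\alpha h^{\theta-1}\|\chi\psi\|^2\le C\eta h^2(A^2+B^2)\le CQ.$$

The inequality $(1+t)^{-2}\ge1-2t$ gives $\|\psi\|^2\ge A^2-2s^2B^2$, and $\alpha\lambda s^2B^2\le CQ$. Substituting these estimates into (A.12) and (A.11), we arrive at

$$W_{N+1}\le(1-\lambda\alpha+C\eta^{-3}h^{2\theta})A^2-(L^{-1}\alpha^2-C\eta h^2)B^2.\tag{A.13}$$

*Step 5. The recursion.* We first show that

$$A^2\le W_N+C\eta h^2B^2.\tag{A.14}$$

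If $h_{N-1}\le h$, this follows from monotonicity. Otherwise condition 4 gives $h_{N-1}\le2h$ and $h_{N-1}-h\le Ch^{1+\theta}$. The values of $s^2$ at $h_{N-1}$ and $h$ then differ by at most $C\eta h^2$, and those of $r^2$ by at most $C\eta^{-2}h^{2+\theta}\le C\eta h^2$. The ratio of the multiplier in (A.1) at $h_{N-1}$ to that at $h$ is thus at least

$$\exp(-C\eta h^2|\xi|^2)\ge1-C\eta h^2|\xi|^2,$$

which proves (A.14).

Recall that $h\le L\alpha$. Fix $\eta$ so small that each of the coefficients $C\eta h^2$ in (A.13) and (A.14) is at most $\alpha^2/(5L)$. Choose $C_0$ so that the term $C\eta^{-3}h^{2\theta}$ in (A.13) is at most $C_0\alpha^{2\theta}$, and put $\delta=\lambda\alpha-C_0\alpha^{2\theta}$. Choose $\alpha_*$ so that the requirements of Step 1 hold and $|\delta|\le1/2$. Then

$$W_{N+1}\le\tfrac32A^2,\qquad W_{N+1}\le e^{-\delta}W_N-\frac{\alpha^2}{2L}B^2.$$

Nash's inequality [10] states that $\|\rho\|^{2+4/n}\le C\|\nabla\rho\|^2\|\rho\|_{L^1}^{4/n}$. Here $\|\rho\|_{L^1}\le1$, so for a constant $c_1>0$

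$$W_{N+1}(1+x)\le e^{-\delta}W_N,\qquad x=c_1\alpha^2W_{N+1}^{2/n}.$$

Since $W_{N+1}\le\|k_r\|^2\le C\alpha^{-n}$, we may decrease $c_1$ so that $x\le1$. Then $(1+x)^{-2/n}\le1-x/(2n)$. As long as $W_{N+1}>0$, it follows that

$$W_{N+1}^{-2/n}\ge e^{2\delta/n}\,W_N^{-2/n}+\frac{c_1}{2n}\,\alpha_N^2.$$

Iterating, and using $\Gamma_{j+1}\le\Gamma_j+1/2$, we obtain

$$W_N^{-2/n}\ge C^{-1}\sum_{j<N}\alpha_j^2\,e^{2(\Gamma_N-\Gamma_j)/n}.$$

With (A.2) this gives (4). If $W_N=0$, (4) is immediate from (A.2). ∎

**Proof of Corollary 1.** For small steps, $C_0\alpha_j^{2\theta}\le\lambda\alpha_j/2$. Hence $\Gamma_N\to\infty$, and the term $j=0$ in (4) proves (a). If $\alpha_N\to0$, apply this to the process started at a sufficiently late index.

For (b), put $\lambda'=\lambda-C_0\alpha^{2\theta-1}$. For $N\ge1/\alpha$, retaining the last $\lceil1/\alpha\rceil$ terms of the sum in (4), listed in order of increasing size, gives

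$$P(\tau>N)\le C\alpha^{-n/4}e^{-\lambda'\alpha N/2}.$$

Indeed, each of these $\lceil1/\alpha\rceil$ largest terms is at least $\alpha^2e^{2\lambda'(\alpha N-1)/n}$. Use the bound $1$ for smaller $N$ and wherever it is better. Summation over $N$ yields

$$\alpha E\tau\le\frac n{2\lambda'}\ln\frac1\alpha+C.$$

Since $\alpha^{2\theta-1}\ln(1/\alpha)\to0$, this implies (5). ∎

**Proof of Theorem 2.** Now the constants depend only on $n,L$, and we omit the index $N$. Suppose that $\mu_N$ has a density $\rho\in L^2$. Then $\mu_{N+1}$ has the density

$$g(z)=1_D(z)\int q(z-\alpha y,y)\,\rho(z-\alpha y)\,\nu(dy),$$

which belongs to $L^2$. Put

$$\Pi g(x)=\int q(x,y)\,g(x+\alpha y)\,\nu(dy),\qquad\omega=\sup_{|z|\le\alpha}\|g(\cdot+z)-g\|.$$

We have

$$\|g\|^2=\langle\rho,\Pi g\rangle\le\|\rho\|\,\|\Pi g\|,\qquad\|\Pi g\|^2=\int g^2J-\int V(x)\,dx.\tag{A.15}$$

Here $J(z)=\int q(z-\alpha y,y)\,\nu(dy)$, and $V(x)$ is the variance of $g(x+\alpha y)$ under $q(x,y)\,\nu(dy)$.

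This variance is at least $L^{-1}$ times the variance under $\nu$. Moreover, $1-|\hat\nu(\xi)|^2\ge C^{-1}\min\{1,|\xi|^2\}$. Indeed, $\hat\nu(\xi)=1-|\xi|^2/(2n)+O(|\xi|^4)$ near zero, $|\hat\nu|<1$ elsewhere, and $\hat\nu\to0$ at infinity for $n\ge2$. Plancherel's theorem therefore gives, for a constant $c_2>0$,

$$\int V\ge L^{-1}(2\pi)^{-n}\int\big(1-|\hat\nu(\alpha\xi)|^2\big)|\hat g|^2\,d\xi\ge c_2\omega^2.\tag{A.16}$$

Let $\beta$ be the uniform probability density on the ball of radius $\alpha$. Gauss's formula gives

$$n\int b(z-\alpha y)\cdot y\,\nu(dy)=-\alpha\,(\beta*\operatorname{div}b)(z)$$

for smooth $b$, and hence in the sense of distributions for bounded measurable $b$. By condition 2, almost everywhere,

$$J\le1-\lambda\alpha+2L\alpha\,\beta*1_{R^n\setminus D}+J_1,\qquad J_1(z)=\int\zeta(z-\alpha y,y)\,\nu(dy).$$

Since $g$ vanishes outside $D$,

$$\int g^2\,(\beta*1_{R^n\setminus D})\le\omega^2.\tag{A.17}$$

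To estimate the term with $J_1$, note that $\int\zeta(x,y)\,\nu(dy)=0$ and $\int y\,\zeta(x,y)\,\nu(dy)=0$. It follows that

$$J_1=\alpha\operatorname{div}J_2,\qquad J_2(z)=-\int_0^1\!\!\int y\,\zeta(z-t\alpha y,y)\,\nu(dy)\,dt,$$

and that $|J_1|\le H\alpha^\theta$ and $|J_2|\le H\alpha^\theta$. Let $\phi$ be a standard mollifier supported in the ball of radius $\alpha$. Then

$$\int J_1g^2=\int J_1\,(g^2-\phi*g^2)-\alpha\int J_2\cdot(\nabla\phi*g^2).$$

Since $\int\nabla\phi=0$ and $\alpha\|\nabla\phi\|_{L^1}\le C$, we obtain

$$\Big|\int J_1g^2\Big|\le CH\alpha^\theta\sup_{|z|\le\alpha}\|g^2(\cdot+z)-g^2\|_{L^1}\le CH\alpha^\theta\|g\|\,\omega.\tag{A.18}$$

For $2L\alpha\le c_2/2$, relations (A.15)–(A.18) give

$$\|\Pi g\|^2\le(1-\lambda\alpha+C_0H^2\alpha^{2\theta})\|g\|^2,$$

and therefore

$$\|g\|^2\le\exp(-\lambda\alpha+C_0H^2\alpha^{2\theta})\,\|\rho\|^2.$$

Iteration and the Cauchy–Schwarz inequality on $D$ prove (6).

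Now let the initial distribution be arbitrary. The sum of two independent vectors, each uniform on a sphere, has a density when $n\ge2$. Since $q\le L$, the measure $\mu_2$ has a density $\rho_2\in L^1$. Split it as $\min\{\rho_2,M\}+(\rho_2-M)_+$. The evolution of densities is linear and does not increase mass. The first part belongs to $L^2$, so its mass tends to zero along a subsequence on which $\Gamma'_N\to\infty$. Thus $P(\tau=\infty)\le\int(\rho_2-M)_+$, which tends to zero as $M\to\infty$. ∎

**Proof of Corollary 2.** The charges in (2) are uniformly bounded and supported in one bounded set. Hence the fields $\nabla\varphi_N$ are uniformly bounded, and $\kappa$ exists. For the density (7) we have $1/2\le q_N\le3/2$, $b_N=\kappa\nabla\varphi_N$, and $\zeta_N=0$. By (2), $\operatorname{div}b_N\ge\kappa\varepsilon p_N1_D$. Apply Theorem 2 with $H_N=0$, starting from an index beyond which $\alpha_N\le\alpha_*$. ∎

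**Proof of Theorem 3.** We construct a field of positive divergence that points inward at every point the search is likely to visit. Let

$$\mathcal Z=\bigcup_{k\ge1}\{z\in2^{-k}\mathbb Z^n:\ 0<|z|\le2^{-k\theta}\}.$$

Only finitely many points of $\mathcal Z$ lie outside any neighborhood of the origin.

Two distinct points $z,z'\in\mathcal Z$ both belong to the finer of their two lattices. Hence $|z-z'|\ge\min\{|z|,|z'|\}^{1/\theta}$. If $|z'|\le|z|$, it follows that

$$|z-z'|\ge(|z|/2)^{1/\theta}.$$

Indeed, use the preceding bound when $|z'|\ge|z|/2$, and the triangle inequality otherwise. Thus the balls with centers $z\in\mathcal Z$ and radii $\ell_z=\frac14(|z|/2)^{1/\theta}$ are disjoint and do not contain the origin.

Take a smooth divergence-free field supported in the unit ball and equal to $e_1$ at the origin. One example is $(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)$, where $\Psi$ is $x_2$ times a cutoff. Let $V_z$ be a rotated copy of this field with $V_z(0)=-z/|z|$, and put

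$$v(x)=\sum_{z\in\mathcal Z}|z|\,V_z\big((x-z)/\ell_z\big).$$

The terms have disjoint supports, and their Hölder constants are uniformly bounded because $|z|=2(4\ell_z)^\theta$. The series converges uniformly. Hence $v$ is $\theta$-Hölder and divergence-free, it is supported in $|x|<2$, and $v(z)=-z$ on $\mathcal Z\cup\{0\}$.

Let $\chi_0$ be a smooth compactly supported function equal to $1$ for $|x|\le2$. Set

$$b(x)=\kappa\,\chi_0(x)\,\big(x+2v(x)\big),$$

with $0<\kappa<1$ so small that $|b|\le1/(2n)$. Then $\operatorname{div}b$ is bounded and equals $n\kappa$ for $|x|<2$, while

$$b(z)=-\kappa z,\qquad z\in\mathcal Z\cup\{0\}.\tag{A.19}$$

Rule (8) has mean $b$ and covariance $I/n-bb^T\ge I/(2n)$. Furthermore,

$$h_N-h_{N+1}\le(N+N_0)^{\gamma-1}h_N^2.\tag{A.20}$$

So conditions 1–4 of Theorem 1 hold, with $\Omega=\{|x|<2\}$.

Let $N_0$ be large. The steps are nonincreasing powers of $2$, so $X^N\in\alpha_N\mathbb Z^n$. Put $\sigma=\inf\{N:|X^N|>\alpha_N^\theta\}$. For $N<\sigma$ we have $X^N\in\mathcal Z\cup\{0\}$. By (A.19), up to and including time $\sigma$ the process coincides with the solution of

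$$Z^{N+1}=(1-\kappa\alpha_N)Z^N+\alpha_N\xi^{N+1},\qquad Z^0=0,\qquad\xi^{N+1}=1_{\{\sigma>N\}}\big(Y^{N+1}-b(X^N)\big).$$

The $\xi^j$ are martingale differences with $|\xi^j|\le2$, and $Z^N$ is a linear combination of them with nonrandom coefficients. The sum $t_N$ of the squared coefficients satisfies $t_0=0$ and $t_{N+1}\le(1-\kappa\alpha_N)t_N+\alpha_N^2$.

For large $N_0$ we have $t_N\le4h_N/\kappa$ for all $N$. Indeed, by induction and (A.20),

$$t_{N+1}\le\frac4\kappa h_N-3\alpha_Nh_N\le\frac4\kappa h_N-\frac32h_N^2\le\frac4\kappa h_{N+1}.$$

Azuma's inequality [16] states that a sum of martingale differences bounded by constants $c_j$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum c_j^2))$. Applying it to each coordinate, we obtain, with $c_3>0$ independent of $N_0$,

$$P(\sigma<\infty)\le\sum_NP\big(|Z^N|>\alpha_N^\theta\big)\le2n\sum_N\exp\big(-c_3(N+N_0)^{\gamma(1-2\theta)}\big).$$

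Since $\theta<1/2$, the right side tends to zero as $N_0\to\infty$. On $\{\sigma=\infty\}$ we have $|X^N|\le\alpha_N^\theta<1$ for all $N$, so $\tau=\infty$ and $X^N\to0$. ∎
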